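# A Short Proof of the Streaming Guarantee for Submodular+Supermodular Maximization Subject to a Fairness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Meng, Du, and Zhou gave a one-pass algorithm, with an unrestricted buffer, for maximizing a monotone submodular function plus a monotone supermodular function of total curvature $c^g<1$ under a fairness constraint. We give a short proof of its guarantee and obtain the stronger ratio $(2\gamma-\beta)/(2\gamma+2)$, where $\gamma=1-c^g$ and $\beta$ is the buffer parameter. The key observation is that, for every positive guess of the curvature, the solution with the largest threshold is empty. We read the pseudo code so that the largest threshold is always kept and a discarded threshold is never restarted. If restarts are allowed, the original guarantee is false. The averaging lemma in our proof also yields their greedy guarantee and a corrected form of their threshold greedy guarantee.

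**Key words:** submodular function; supermodular function; fairness constraint; total curvature; greedy algorithm; streaming algorithm

## 1 Introduction

For a monotone submodular function, the greedy algorithm has ratio $1-1/e$ under a cardinality constraint [1] and $1/2$ under a matroid constraint [2]. Decreasing thresholds reduce its number of queries [3]. In the streaming model, one can keep a candidate solution for each of several thresholds [4] and drop thresholds as a lower bound on the optimum improves [5].

Several of these results extend beyond submodularity. Bai and Bilmes [6] analyzed the greedy algorithm for the sum of a submodular and a supermodular function in terms of total curvatures. If marginal gains can grow by a factor of at most $1/\gamma$, the greedy ratio under a matroid constraint is at least $\gamma/(1+\gamma)$ [7, 8]. Nguyen and Thai [9] obtained a comparable ratio for a threshold greedy algorithm under a partition matroid.

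A fairness constraint limits the number of elements taken from each group of the ground set. For submodular objectives, Wang et al. [10] designed a one-pass algorithm with a buffer and greedy post-processing. Zhang et al. [11] treated submodular+supermodular objectives, with two offline algorithms and a streaming algorithm. Their main result, Theorem 3 in Ref. [11], gives the streaming algorithm the ratio

$$\frac{2\gamma^2-\beta}{2\gamma^2+2+2\epsilon},\qquad \gamma=1-c^g \tag{1}$$

where $c^g<1$ is the curvature of the supermodular part and $\epsilon,\beta\in(0,1)$ are parameters.

Their proof, the only one we know, has two cases, according to whether some candidate ends the stream with room in every group. The optimal elements are split into two classes in the first case and three in the second, and each case has its own summation. The curvature inequality is used twice for each element, and the guessed curvature is treated as the true one.

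We observe that a correct guess is unnecessary. For any guess $c\geqslant\epsilon$, the largest threshold rejects every singleton, so its candidate is empty. The second case therefore never occurs, and every element missing from the buffer has a small singleton value. A single averaging step, which uses the curvature once, then gives the stronger ratio $(2\gamma-\beta)/(2\gamma+2)$. The result uses two conventions for the set of thresholds, which are stated and justified in Section 5.

The other ingredients are not new. The averaging step is the usual greedy charging argument [2, 7], with one dual price per group in place of a pairing of elements. The fact that a threshold created late would have rejected all earlier elements comes from Ref. [4]. The comparison of buffered and selected elements follows Refs. [10, 11]. We include the two offline theorems because they follow from the same lemma. Ratios of their form are already in Refs. [6–9].

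Section 2 states the problem and proves the averaging lemma. Sections 3 and 4 treat the greedy and threshold greedy algorithms. Section 5, which does not depend on Section 4, proves the streaming guarantee.

## 2 Preliminary

The ground set $E=\{e_1,\ldots,e_n\}$ is partitioned into groups $E_1,\ldots,E_l$ with positive integer budgets $k_1,\ldots,k_l$, and $k=\sum_j k_j$. A set $X$ is *feasible* if $|X\cap E_j|\leqslant k_j$ for all $j$. The group $E_j$ is *full* in $X$ if $|X\cap E_j|=k_j$. For a set function $h$, write $h(e|S)=h(S\cup\{e\})-h(S)$.

**Definition 1** A function $f$ is submodular if $f(e|T)\leqslant f(e|S)$ whenever $S\subseteq T$ and $e\notin T$. A function $g$ is supermodular if $-g$ is submodular.

**Definition 2** [6] The total curvature of a monotone supermodular function $g$ with $g(\varnothing)=0$ is

$$c^g=1-\min_{e\in E}\frac{g(\{e\})}{g(e|E\setminus\{e\})},$$

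where $0/0$ is read as $1$.

The problem is to maximize $h=f+g$ over feasible sets. Here $f$ is submodular, $g$ is supermodular, and both are monotone and vanish at $\varnothing$. As in Ref. [11], we assume throughout that $c^g<1$ and that singleton values are positive. Let $\gamma=1-c^g$, and let OPT be the optimal value. An oracle query counts as one step.

We use the following known inequality [6]:

$$\gamma\,h(e|T)\leqslant h(e|S)\qquad(S\subseteq T,\ e\notin T) \tag{2}$$

It holds for $f$ by monotonicity and submodularity. It holds for $g$ because $\gamma g(e|T)\leqslant\gamma g(e|E\setminus\{e\})\leqslant g(\{e\})\leqslant g(e|S)$.

Suppose that a feasible set $X$ is built from $\varnothing$ by single insertions, and let $w(x)\geqslant0$ be the gain of $x$ when it is inserted. For each group $E_j$ and each $e\notin X$, put

$$\lambda_j=\frac1{k_j}\sum_{x\in X\cap E_j}w(x),\qquad m(e)=\min_{S\subseteq X}h(e|S).$$

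Then $\sum_jk_j\lambda_j=h(X)$. If $E_j$ is full in $X$, then $\lambda_j$ is the average of $w$ over $X\cap E_j$.

**Lemma 1** Let $a,b\geqslant0$. If $m(e)\leqslant a\lambda_j+b$ for all $j$ and all $e\in E_j\setminus X$, then

$$\gamma\,\mathrm{OPT}\leqslant(\gamma+a)h(X)+kb.$$

**Proof** Let $X^*$ be optimal, and add the elements of $X^*\setminus X$ to $X$ one at a time. At most $k_j$ of them lie in $E_j$, and by Formula (2) each of these gains at most $(a\lambda_j+b)/\gamma$. Hence

$$\gamma\big(\mathrm{OPT}-h(X)\big)\leqslant\gamma\big(h(X^*\cup X)-h(X)\big)\leqslant\sum_jk_j(a\lambda_j+b)=a\,h(X)+kb.\qquad■$$

## 3 Greedy Algorithm

Algorithm 1 extends a feasible set $X$ with elements of a pool $P$. It takes $O(k)$ rounds of $O(|P|)$ queries each.

**Algorithm 1 Greedy$(X,P)$**

```
while some element of P \ X lies in a group that is not full in X do
    insert into X such an element e with the largest h(e|X)
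return X
```

An unselected element of $P$ is eligible whenever another element of its group is inserted. This gives the following property.

**(G)** If $e\in P\cap E_j$ is not in the output, then $E_j$ is full in the output, and $m(e)\leqslant w(x)$ for every $x\in E_j$ inserted by Algorithm 1.

**Theorem 1** Greedy$(\varnothing,E)$ has ratio $\gamma/(1+\gamma)=(1-c^g)/(2-c^g)$ and makes $O(nk)$ queries.

**Proof** Averaging (G) over $x\in X\cap E_j$ gives $m(e)\leqslant\lambda_j$ for each $e\in E_j\setminus X$. Apply Lemma 1 with $a=1$ and $b=0$. The queries were counted above. ■

## 4 Threshold Greedy Algorithm

Let $d=\max_{e\in E}h(\{e\})$. Algorithm 2 scans $E$ once for each threshold. The version in Ref. [11] also stops when $|X|=k$, which does not affect the output.

**Algorithm 2 Threshold greedy**

```
X ← ∅
for (θ ← d/γ; θ ≥ εd/k; θ ← (1−ε)θ) do
    for each e ∈ E \ X do
        if the group of e is not full in X and h(e|X) ≥ θ then insert e into X
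return X
```

**Theorem 2** For $0<\epsilon\leqslant k/(k+1)$, Algorithm 2 has ratio

$$\frac{\gamma(1-\epsilon)^2}{\gamma(1-\epsilon)^2+1}$$

and makes $O\big(\frac n\epsilon\log\frac{k}{\epsilon\gamma}\big)$ queries.

**Proof** Suppose that $x$ is inserted at threshold $\theta$, and that just before this insertion $e$ is unselected and its group is not full. Then some subset $S$ of the solution at that moment satisfies

$$(1-\epsilon)h(e|S)\leqslant\theta\leqslant w(x) \tag{3}$$

In the first scan, $S=\varnothing$ works. In a later scan, take the set against which $e$ was rejected one scan earlier.

The last threshold is smaller than $\epsilon d/((1-\epsilon)k)\leqslant d$, so $X\neq\varnothing$. Applying Formula (3) to the first inserted element and a best singleton gives $(1-\epsilon)d\leqslant h(X)$.

Now let $e\in E_j\setminus X$. If $E_j$ is full, averaging Formula (3) gives $m(e)\leqslant\lambda_j/(1-\epsilon)$. Otherwise $e$ failed the last threshold, so $m(e)\leqslant\epsilon h(X)/((1-\epsilon)^2k)$. By Lemma 1,

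$$\gamma\,\mathrm{OPT}\leqslant\Big(\gamma+\frac1{1-\epsilon}+\frac{\epsilon}{(1-\epsilon)^2}\Big)h(X)=\Big(\gamma+\frac1{(1-\epsilon)^2}\Big)h(X).$$

Finally, there are at most $1+\epsilon^{-1}\ln(k/(\epsilon\gamma))$ scans. ■

**Remark 1** The ratio printed in Ref. [11] has $(1+c^g)^2$ where Theorem 2 has $\gamma$. The derivation there leads to $(1-c^g)^2=\gamma^2$, and Theorem 2 implies that corrected ratio. The printed query bound $O(n\log k/\epsilon)$ suppresses $\epsilon$ and $\gamma$ inside the logarithm.

The printed ratio is false. Take $E_1=\{u,v\}$, $E_2=\{z\}$, $k_1=k_2=1$, and

$$f(S)=10\min\{1,|S\cap\{u,z\}|\}+10|S\cap\{v\}|,\qquad g(S)=|S|^2,$$

so that $c^g=4/5$. If $u$ is scanned first, the output has value at most $14$, while $\mathrm{OPT}=24$. Yet the printed ratio exceeds $0.72$ at $\epsilon=0.1$.

The restriction on $\epsilon$ is also needed. If $\epsilon>k/(k+1)$ and $\gamma<1$ is close enough to $1$, the only threshold is $d/\gamma>d$ and the output is empty.

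## 5 Streaming Algorithm

The algorithm of Ref. [11] makes one run for each guess $c\in\{0,\epsilon,2\epsilon,\ldots\}\cap[0,1)$ of the curvature and returns the best result. The runs share one pass over the stream. Each run keeps a candidate $X_\tau$ for every active threshold $\tau$, a buffer $M$, and a sample $Q_j$ of at most $k_j$ elements from each group. Algorithm 3 describes one run. A *power* means $(1+\epsilon)^s$ with $s\in\mathbf Z$.

**Algorithm 3 Streaming, with guess $c$**

```
 1  d, η, L ← 0;   M, H_0, Q_1, …, Q_l ← ∅
 2  for i = 1, …, n, with e_i ∈ E_j, do
 3      d ← max{d, h({e_i})};   L ← max{L, d, η}
 4      update Q_j with e_i by reservoir sampling
 5      t_i ← the largest power that is at most 2kd/(1−c)
 6      H_i ← {powers τ : min{L, t_i} ≤ τ ≤ t_i}
 7      X_τ ← ∅ for τ ∈ H_i \ H_(i−1);   discard X_τ for τ ∉ H_i
 8      for each τ ∈ H_i such that E_j is not full in X_τ do
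 9          if h(e_i|X_τ) ≥ τ/(2k) then insert e_i into X_τ
10          else if h(e_i|X_τ) ≥ βη/(2k) then insert e_i into M
11      η ← max{h(X_τ) : τ ∈ H_i}
12  Ω ← {τ ∈ H_n : no group is full in X_τ}
13  φ ← min Ω if Ω ≠ ∅, and φ ← t_n otherwise
14  for each τ ∈ H_n with τ ≤ φ do X_τ ← Greedy(X_τ, M ∪ Q_1 ∪ … ∪ Q_l)
15  return the best X_τ with τ ∈ H_n
```

Ref. [11] writes the lower end of $H_i$ as $\max\{d,\eta\}$. Lines 3 and 6 add two conventions: the lower end never moves down, and the largest threshold $t_i$ is always kept. Remark 3 explains why they are needed. Both ends of $H_i$ are thus nondecreasing in $i$.

**Theorem 3** Let $\epsilon,\beta\in(0,1)$. Every run of Algorithm 3 with $\epsilon\leqslant c<1$, and hence the complete algorithm, returns a feasible set of value at least

$$\frac{2\gamma-\beta}{2\gamma+2}\,\mathrm{OPT}.$$

In particular, the ratio in Formula (1) holds. With $N=1+\log_{1+\epsilon}\frac{2k}{1-c}$, every run takes $O(N)$ time per element and $O(Nk(|M|+k))$ time for post-processing, and it stores $O(Nk+|M|)$ elements.

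**Proof** Since $(1-c)(1+\epsilon)\leqslant1-\epsilon^2<1$, Line 5 gives $t_i>2kd/((1-c)(1+\epsilon))>2kd$. That is,

$$h(\{e_s\})<\frac{t_i}{2k}\qquad(s\leqslant i) \tag{4}$$

So $X_{t_i}$ cannot have received a first element, and it is empty throughout step $i$. This has two consequences. First, $t_n\in\Omega$, so $\varphi\in\Omega$. Second, Line 10 tests every element against the empty set. As $\eta\leqslant\mathrm{OPT}$ at all times,

$$h(\{e\})<\frac{\beta\,\mathrm{OPT}}{2k}\qquad(e\notin M) \tag{5}$$

Let $Y$ be the candidate $X_\varphi$ at the end of the stream, and let $X$ be its greedy extension in Line 14. For every $e_i\notin X$ we have

$$m(e_i)<\frac{\varphi}{2k}\leqslant w(x)\qquad(x\in Y) \tag{6}$$

The right inequality is the test in Line 9. If $\varphi>t_i$, the left inequality follows from Formula (4). Otherwise $\varphi$ is active from step $i$ to step $n$. No group is full in $Y$, so $e_i$ failed the test in Line 9 against a subset of $Y$.

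Now let $e\in E_j\setminus X$. If $e\in M$, then (G) and Formula (6) show that $E_j$ is full in $X$ and that $m(e)\leqslant w(x)$ for all $x\in X\cap E_j$. Hence $m(e)\leqslant\lambda_j$. If $e\notin M$, then $m(e)\leqslant\beta\,\mathrm{OPT}/(2k)$ by Formula (5). Lemma 1 with $a=1$ and $b=\beta\,\mathrm{OPT}/(2k)$ gives

$$\Big(\gamma-\frac\beta2\Big)\mathrm{OPT}\leqslant(\gamma+1)h(X),$$

and the output is at least as good as $X$. Since $(2s-\beta)/(2s+2)$ increases with $s\geqslant 0$ and $\gamma\geqslant\gamma^2$, this ratio is at least that of Formula (1) whenever the latter is positive.

For any guess, $H_i\subseteq[d,2kd/(1-c)]$, so $|H_i|\leqslant N$. Each candidate holds at most $k$ elements, costs $O(1)$ per arrival, and is extended from a pool of at most $|M|+k$ elements. This gives the time and memory bounds. ■

**Remark 2** For fixed $c$ and $k\geqslant2$, we have $N=O(\log k/\epsilon)$. This gives the update time $O(\log k/\epsilon)$ and the post-processing time $O\big(\frac{k\log k}{\epsilon}(|M|+k)\big)$ of Ref. [11], where they are also counted per guess. By Theorem 3, the single run $c=\epsilon$ suffices. If only this run is made and $\epsilon\leqslant1/2$, these bounds hold in total, with absolute constants.

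As in Ref. [11], the buffer is unrestricted. Formula (5) shows that it can contain the whole stream.

**Remark 3** The convention that $t_i$ is kept acts only when $H_i$ would otherwise be empty, in which case Line 11 would be undefined. It never acts when $c\geqslant c^g$, since Formula (2) then gives $L\leqslant kd/\gamma<t_i$.

The other convention matters because $\eta$ can decrease after a candidate is discarded. If the lower end followed $\eta$ downward and discarded thresholds were restarted from $\varnothing$, Formula (1) would fail even for modular $h$. Let $\epsilon=\beta=0.1$, $k_1=4$, and $k_2=1996$, and let four batches arrive in the following order.

| Batch | Elements of $E_1$ | Elements of $E_2$ | Value of each element |
|---|---|---|---|
| A | 4 | 96 | $1/100$ |
| B | 4 | 0 | $1/4$ |
| C | 0 | 2 | $1/4000$ |
| D | 3 | 1995 | $1/4000$ |

For every guess, the thresholds in $[1,40]$ take A, those in $(40,1000]$ take B, and larger ones take nothing. Thus $\eta=1$ after B. The first element of C raises $h(X_1)$ above $1$. At the second, $X_1$ is discarded and $\eta$ returns to $1$.

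The restarted $X_1$ takes D and has no full group, so $\varphi=1$. Its greedy extension has value below $1/2+1/4+1/100$, and the output therefore has value $1$. However, $\mathrm{OPT}\geqslant1+96/100+1900/4000=2.435$. The ratio is below $0.42$, whereas Formula (1) gives $19/42>0.45$.

## 6 Conclusion

With the two conventions of Section 5, the streaming guarantee of Ref. [11] follows from one empty candidate and one averaging lemma. The argument removes the second case of the original proof, replaces $(1-c^g)^2$ by $1-c^g$, and eliminates the loss in $\epsilon$ from the ratio. It also shows that the curvature need not be guessed. The same lemma gives the greedy guarantee and, for $\epsilon\leqslant k/(k+1)$, the corrected threshold greedy guarantee.
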